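# A SHORT PROOF OF THE DUALITY THEOREM FOR WEIGHTED $L_1$ ISOTONIC OPTIMIZATION ON A FINITE PARTIALLY ORDERED SET

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Isotonic optimization asks for the best order preserving approximation to given data. Let $X$ be a nonempty finite set, partially ordered by $\ll$, and let $\mathcal J$ be the cone of *isotonic* functions, that is, of those $g:X\to\mathbb R$ for which $x\ll y$ implies $g(x)\le g(y)$. Given a weight $\omega:X\to(0,\infty)$, put
$$\|p\|_1=\sum_{x\in X}\omega(x)|p(x)|,\qquad \langle p,q\rangle=\sum_{x\in X}p(x)q(x).$$
For data $f:X\to\mathbb R$ we consider the problem
$$(\mathrm P):\quad\text{minimize }\|f-g\|_1\text{ over }g\in\mathcal J .$$

Jewell [1] studied this problem by network flows, and Chakravarti [2] treated total orders by linear programming. Chung [3] characterized the optimal solutions of (P) and its dual by two conditions. His proof of their necessity runs a primal-dual algorithm. It uses the Painted Network Theorem [4], an invariant that sorts the arcs into nine classes, and a termination argument that is given for commensurable $f$ and $\omega$. The theorem also follows from linear programming duality, which moves the work into Farkas' lemma or an equivalent result. Related unweighted results, stated in terms of matchings, are proved by linear programming duality in [5] and with an auxiliary bipartite graph in [6].

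The most direct earlier argument we know is the standard one for minimum cost flows [7, Section 9.3]. One adjoins a node to turn the dual into a circulation problem and assigns costs to the residual arcs. One then excludes negative cycles, deduces that shortest distances exist, and translates their triangle inequalities into optimality conditions.

We prove Chung's theorem for all real $f$ and all positive $\omega$ by writing down a solution of (P) in terms of any optimal dual solution. The formula, (4) below, is a maximum of data values, and one perturbation verifies it. The proof quotes no other result. It needs no auxiliary network, paths, cycles, cuts, distances, iteration or limit. The existence of optimal solutions, also asserted in [3], is proved separately by compactness.

The idea of reading a primal solution from a flow that cannot be improved is the classical one of [7], and our proof is a reduction of that argument for this problem. The relation $\preceq$ below is an algebraic form of reachability in the residual network, akin to the exchangeable pairs of submodular optimization [8]. Producing an isotonic function as a maximum over predecessors is familiar from the $L_\infty$ problem [9]. The simplification comes from combining these two devices, so that a single maximum replaces the whole theory of negative cycles and shortest distances.

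## 2. Dual problem

Let $\mathcal L$ be the set of pairs $(x,y)$ in which $y$ is an immediate successor of $x$. Since $X$ is finite, $g$ is isotonic, or *feasible* for (P), exactly when $g(x)\le g(y)$ for all $(x,y)\in\mathcal L$.

Write $\delta_x$ for the indicator function of the point $x$. For $G:\mathcal L\to\mathbb R$ put
$$\partial G=\sum_{(x,y)\in\mathcal L}G(x,y)(\delta_x-\delta_y),$$
so that $\partial G(x)=\sum_yG(x,y)-\sum_zG(z,x)$. The dual problem of [3] has the unknowns $h:X\to\mathbb R$ and $F:\mathcal L\to\mathbb R$, and reads
$$(\mathrm D):\quad\text{maximize }\langle h,f\rangle\quad\text{subject to}\quad -\omega\le h\le\omega,\quad F\ge0,\quad h=\partial F .$$
We call $h$ feasible (or optimal) if $(h,F)$ is so for some $F$. The optimality conditions are:

**Condition A:** $h(x)=\omega(x)$ wherever $g(x)<f(x)$, and $h(x)=-\omega(x)$ wherever $g(x)>f(x)$.

**Condition B:** $\langle h,g\rangle=0$.

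We begin with weak duality, which is the same routine computation as in [3].

**LEMMA.** *If $h$ and $g$ are feasible, then $\langle h,f\rangle\le\|f-g\|_1$, with equality exactly when Conditions A and B hold.*

*Proof.* Write $h=\partial F$ with $F\ge0$. Then
$$\langle h,g\rangle=\sum_{(x,y)\in\mathcal L}F(x,y)\,[g(x)-g(y)]\le0.\tag{1}$$
Together with $|h|\le\omega$, this gives
$$\langle h,f\rangle\le\langle h,f-g\rangle\le\|f-g\|_1 .$$
Equality on the left is Condition B. The inequality on the right holds term by term, so equality there is Condition A. ∎

**DUALITY THEOREM** (Chung [3]). *Let $X$ be finite, $f$ real valued and $\omega$ positive. Let $h$ be feasible for* (D) *and $g$ for* (P). *Then $h$ and $g$ are both optimal if and only if Conditions A and B hold.*

Under Conditions A and B the two objective values coincide, so by the Lemma neither can be improved. This proves the sufficiency. The next section proves the necessity.

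## 3. Primal solution

Fix a feasible pair $(h,F)$. Call $G:\mathcal L\to\mathbb R$ *admissible* if $G\ge0$ wherever $F=0$. For such a $G$ we have $F+\varepsilon G\ge0$ for all small $\varepsilon>0$. For $u,x\in X$ write
$$u\preceq x\quad\text{if}\quad\delta_u-\delta_x=\partial G\ \text{ for some admissible }G.\tag{2}$$
This relation is reflexive because $0$ is admissible, and transitive because a sum of admissible functions is admissible. Taking for $G$ the indicator function of a pair $(x,y)\in\mathcal L$, or its negative, we get
$$x\preceq y\ \text{ for all }(x,y)\in\mathcal L,\qquad\text{and also }\ y\preceq x\ \text{ if }F(x,y)>0.\tag{3}$$
Now define
$$g^*(x)=\max_{u\preceq x}a(u),\qquad\text{where}\quad a(u)=\begin{cases}f(u)&\text{if }h(u)<\omega(u),\\ \min f&\text{if }h(u)=\omega(u).\end{cases}\tag{4}$$

**PROPOSITION 1.** *The function $g^*$ is isotonic, and $h$ and $g^*$ satisfy Condition B.*

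*Proof.* By transitivity, $x\preceq y$ implies $g^*(x)\le g^*(y)$. So (3) gives $g^*(x)\le g^*(y)$ for every $(x,y)\in\mathcal L$, with equality if $F(x,y)>0$. Thus $g^*$ is isotonic and makes every term of the sum in (1) vanish. ∎

**PROPOSITION 2.** *If $h$ is optimal, then $h$ and $g^*$ satisfy Condition A.*

*Proof.* If $g^*(x)<f(x)$, then $a(x)<f(x)$ by reflexivity, so $h(x)=\omega(x)$.

If $g^*(x)>f(x)$, then some $u\preceq x$ has $a(u)>f(x)\ge\min f$. Hence $h(u)<\omega(u)$ and $f(u)>f(x)$. Take $G$ as in (2). If we had $h(x)>-\omega(x)$, the pair
$$h'=h+\varepsilon(\delta_u-\delta_x),\qquad F'=F+\varepsilon G\tag{5}$$
would be feasible for small $\varepsilon>0$, and its value would exceed $\langle h,f\rangle$ by $\varepsilon[f(u)-f(x)]>0$. Therefore $h(x)=-\omega(x)$. ∎

The necessity requires only these two propositions. Before concluding, we recover the existence of solutions, for which [3] also relies on its algorithm.

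**PROPOSITION 3.** *Both* (P) *and* (D) *have optimal solutions, and their optimal values are equal.*

*Proof.* Let $r(x)$ be the number of $z\in X$ with $z\ll x$. Then $r(y)-r(x)\ge1$ for $(x,y)\in\mathcal L$, so every feasible pair satisfies
$$\sum_{(x,y)\in\mathcal L}F(x,y)\le-\langle\partial F,r\rangle\le\langle\omega,r\rangle .$$
The feasible set of (D) is therefore bounded. It is closed and contains $(0,0)$, so (D) has an optimal solution $(h,F)$. By Propositions 1 and 2 and the Lemma, the associated $g^*$ satisfies $\|f-g^*\|_1=\langle h,f\rangle$ and is optimal. ∎

**REMARK.** If all the weights are integer multiples of some $\lambda>0$, then (5) also gives a finite algorithm, for any real $f$. Replace $\preceq$ by the reflexive and transitive closure of the relations listed in (3). Adding the signed indicators along a shortest chain from $u$ to $x$ gives an admissible $G$ with values $0,\pm1$ and $\partial G=\delta_u-\delta_x$. Hence the proofs of Propositions 1 and 2 still apply.

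Start from $h=0$ and $F=0$. As long as $h$ and $g^*$ violate Condition A, apply (5) with $\varepsilon=\lambda$ and recompute $g^*$. The step is feasible because all values of $F$, $h$ and $\omega$ remain multiples of $\lambda$. Only finitely many such $h$ lie between $-\omega$ and $\omega$, and $\langle h,f\rangle$ increases strictly. So the process stops, and at that point Conditions A and B both hold.

*Proof of the necessity in the Duality Theorem.* Let $(h,F)$ and $g$ be optimal, and define $g^*$ by (4). The optimality of $g$, Propositions 1 and 2, and the Lemma give
$$\|f-g\|_1\le\|f-g^*\|_1=\langle h,f\rangle\le\|f-g\|_1 .$$
Equality therefore holds in the Lemma for $h$ and $g$, so they satisfy Conditions A and B. ∎
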